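\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dconv}{\stackrel{\mathrm d}{\rightarrow}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\err}{\hat{\mathcal E}^n}
\newcommand{\cC}{\mathcal C}
\newcommand{\Smax}{S_{\max}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The exact accuracy of the sample path Little's Law\\ for finite-pool queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $\Delta_{(i)}/G/1$ queue with $n$ customers, critically loaded at time zero, whose service time $S$ has finite positive variance. Bet showed that its diffusion-scaled workload and queue length are asymptotically proportional. We determine how accurate this sample path Little's Law can be. Under First-Come-First-Served, every predictor of the workload that does not see the service times of waiting customers has a uniform error of at least $n^{-1/6}\sqrt{\log n}$ times an explicit random constant, on bounded time intervals. The rescaled error of Little's Law converges to this constant if and only if $\Prob(S>x)=o(x^{-4}\log^2x)$. Changing the order of service can remove the logarithm, but no more. For every non-idling, non-preemptive, size-blind discipline, each one-sided maximal error, multiplied by $n^{1/6}$, asymptotically dominates the maximum of a Brownian snake. Under Last-Come-First-Served the rescaled error converges to this snake if and only if $\Prob(S>x)=o(x^{-4})$. When the arrival density falls off linearly from its maximum and stays away from it, we also find the exact tail conditions for the whole lifetime of the queue. For the heavy-traffic limit and for Little's Law itself the condition is $\Prob(S>x)=o(x^{-3})$, so finite variance is not enough.
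\end{abstract}

\section{Introduction}

A clinic or a call centre that announces delays can usually count the waiting customers, but cannot see how much work they bring. The natural estimate of the delay is then the queue length multiplied by the mean service time. In a system that is open for a limited time, this estimate has to be justified along the sample path, because there is no steady state to average over.

Here we study the largest error of this estimate in the $\Delta_{(i)}/G/1$ queue, in which each of $n$ customers picks an independent arrival time and is served once. Honnappa, Jain and Ward \cite{HJW} obtained fluid and diffusion limits for this model. Bet, van der Hofstad and van Leeuwaarden \cite{BHL} considered a critical regime with exponential arrival times, in which the queue length is of order $n^{1/3}$ and converges to a reflected Brownian motion with parabolic drift. Bet \cite{Bet} extended this limit to general arrival times. He also proved a sample path Little's Law: on the diffusion scale, the workload is asymptotically the mean service time times the queue length. His results require only a finite variance. They hold on bounded intervals of rescaled time and come without an error estimate.

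Several results on the accuracy of such approximations are available. Chakraborty and Honnappa \cite{CH} give strong approximations for transitory queues with light-tailed service times. Kruk, Lehoczky and Shreve \cite{KLS} compute the second-order term of state space collapse for earliest-deadline-first queues at a fixed time. Ibrahim and Whitt \cite{IW} compare delay predictors in mean square. These works do not give lower bounds for the largest error along a path.

One may try to improve the sample path Little's Law by using a better predictor, by changing the order of service, or by extending the time horizon. We find the limit of each improvement. Under First-Come-First-Served (FCFS) and a sharp tail condition, Little's Law is already an optimal predictor, up to and including the leading constant. Among non-preemptive disciplines that do not look at job sizes, and again under sharp tail conditions, FCFS has asymptotically the largest uniform error and Last-Come-First-Served (LCFS) has the smallest one-sided errors. Finally, for densities such as the exponential one, the theorems of \cite{Bet} extend to the whole lifetime of the queue exactly when the service time has tail $o(x^{-3})$. The two lower bounds, over all predictors and over all disciplines, need only a finite variance.

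The paper has the following structure. Section \ref{sec:model} contains the model and the three theorems. Section \ref{sec:fcfs} treats FCFS, Section \ref{sec:lcfs} treats general disciplines and LCFS, and Section \ref{sec:life} proves the criterion for the whole lifetime. Section \ref{sec:concl} concludes.

\section{The model and the main results}\label{sec:model}

Let $T_1,\dots,T_n$ be positive i.i.d.\ random variables with density $f$. In \cite{Bet} these are the arrival times and the server works at speed $n$. We slow the clock down by a factor $n$. Thus the server has unit speed, and the arrival times $a_1<\dots<a_n$ are the order statistics of $nT_1,\dots,nT_n$. The queue starts empty. The $i$th arriving customer has service time $S_i$. The $S_i$ are i.i.d.\ copies of $S>0$, independent of the arrivals. We choose the unit of time so that $\E[S]=1$, and we assume throughout that
\begin{equation}\label{eq:ht}
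0<\sigma^2:=\operatorname{Var}(S)<\infty,\qquad \sup_{t\ge0}f(t)=f(0)=1,\qquad \beta:=-f'(0)\ \text{exists and is finite}.
\end{equation}

A discipline is \emph{blind} if it is non-idling and non-preemptive, and it selects the next customer as a measurable function of the arrival times, the service times completed so far, and an independent random element $U$. It may depend on $n$. Examples are FCFS, non-preemptive LCFS and service in random order.

Let $Q(u)$ be the number of customers in the system and $W(u)$ the workload at time $u$. Under FCFS, $W$ is the virtual waiting time. With $N:=n^{1/3}$, define
\[
\hat Q^n(t):=\frac{Q(tN^2)}N,\qquad \hat W^n(t):=\frac{W(tN^2)}N,\qquad \err(t):=n^{1/6}\big(\hat W^n(t)-\hat Q^n(t)\big).
\]
The heavy-traffic limit and the sample path Little's Law of \cite{Bet} state that, under FCFS,
\begin{equation}\label{eq:bet}
\hat Q^n\dconv\hat Q\quad\text{and}\quad\hat W^n\dconv\hat Q\qquad\text{on bounded intervals, in the $J_1$ topology.}
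\end{equation}
Here $\hat Q(t):=\hat X(t)-\inf_{s\le t}\hat X(s)$ and $\hat X(t):=\kappa B(t)-\beta t^2/2$, where $\kappa^2=1+\sigma^2$ and $B$ is a standard Brownian motion.\footnote{Theorem 1 of \cite{Bet} prints the quadratic term with the opposite sign. The Taylor expansion in that paper gives the sign used here.}

We work on a horizon $\tau\in(0,\infty]$ and write $\|x\|_\tau:=\sup_{t\le\tau}|x(t)|$. \emph{Whenever $\tau=\infty$ we also assume} that, for some $c_0>0$,
\begin{equation}\label{eq:D}
f(t)\le1-c_0\min\{t,1\},\qquad t\ge0.
\end{equation}
This holds for exponential arrival times. We set
\[
p:=4\ \text{ if }\tau<\infty,\qquad p:=6\ \text{ if }\tau=\infty.
\]
A \emph{predictor} is a c\`adl\`ag process $\hat V^n$ such that $\hat V^n(t)$ is a function of $U$, of all arrival times (past and future), and of the service times of the customers who have entered service by time $tN^2$. Little's Law corresponds to $\hat V^n=\hat Q^n$.

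\begin{theorem}[Exact error under FCFS]\label{th:fcfs}\leavevmode
\begin{enumerate}
\item[(i)] Let $\tau<\infty$. Under FCFS, every sequence of predictors satisfies
\[
\frac{n^{1/6}}{\sqrt{\log n}}\,\|\hat W^n-\hat V^n\|_\tau\ge\sigma\sqrt{\tfrac23\|\hat Q^n\|_\tau}-\oP(1).
\]
\item[(ii)] Let $\tau\le\infty$ and suppose that
\begin{equation}\label{eq:taillog}
\Prob(S>x)=o\big(x^{-p}(\log x)^{p/2}\big).
\end{equation}
Then $\|\err\|_\tau/\sqrt{\log n}\le\sigma\sqrt{\tfrac23\|\hat Q^n\|_\tau}+\oP(1)$ for every blind discipline.
\item[(iii)] Let $\tau\le\infty$. Under FCFS, $\|\err\|_\tau/\sqrt{\log n}\dconv\sigma\sqrt{\tfrac23\|\hat Q\|_\tau}$ if and only if \eqref{eq:taillog} holds.
\end{enumerate}
\end{theorem}

Let $Z$ be the head of the Brownian snake driven by $\hat Q$ \cite{LG}. That is, given $\hat Q$, it is the continuous centred Gaussian process with $\operatorname{Cov}(Z(s),Z(t))=\min_{[s,t]}\hat Q$ for $s\le t$.

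\begin{theorem}[Lower bound for all blind disciplines]\label{th:lcfs}
Let $\tau\le\infty$.
\begin{enumerate}
\item[(i)] For every blind discipline, every $x\in\mathbb R$ and either sign,
\[
\liminf_{n\to\infty}\Prob\Big(\sup_{t\le\tau}\pm\err(t)>x\Big)\ge\Prob\Big(\sigma\sup_{t\le\tau}Z(t)>x\Big).
\]
\item[(ii)] Under LCFS, $(\hat Q^n,\err)\dconv(\hat Q,\sigma Z)$ in $\mathcal D[0,\tau]^2$ if and only if $\Prob(S>x)=o(x^{-p})$. In that case LCFS attains the bound in (i) at every continuity point of its right-hand side.
\end{enumerate}
\end{theorem}

\begin{theorem}[The whole lifetime]\label{th:life}
Assume \eqref{eq:D}. For every blind discipline the following are equivalent:
\begin{enumerate}
\item[(a)] $\Prob(S>x)=o(x^{-3})$;
\item[(b)] $\hat Q^n\dconv\hat Q$ in $\mathcal D[0,\infty]$;
\item[(c)] $\|\hat Q^n\|_\infty\dconv\|\hat Q\|_\infty$;
\item[(d)] $\|\hat W^n-\hat Q^n\|_\infty\to0$ in probability.
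\end{enumerate}
\end{theorem}

For example, exponential arrival times and Pareto service times of index in $(2,3]$ satisfy all assumptions of \cite{Bet}. Yet the diffusion limit gives the wrong law for the peak queue length, and Little's Law fails over the lifetime.

\medskip
\textbf{Notation.}\quad The space $\mathcal D[0,\tau]$ carries the $J_1$ topology. For $\tau=\infty$ we give all processes the value $0$ at infinity and identify $[0,\infty]$ with $[0,1]$. Our limits are continuous, so this amounts to uniform convergence on the half-line. We use the following standard criterion. If $X^n\dconv X$ on bounded intervals, $X$ is continuous, and
\begin{equation}\label{eq:crit}
\lim_{\theta\to\infty}\limsup_{n\to\infty}\Prob\Big(\sup_{t\ge\theta}|X^n(t)|>\delta\Big)=0\qquad\text{for all }\delta>0,
\end{equation}
then $X(t)\to0$ a.s.\ and $X^n\dconv X$ in $\mathcal D[0,\infty]$. In particular, our proofs, applied to a bounded $S$ of the same variance, show that $\hat Q$ and $Z$ vanish at infinity under \eqref{eq:D}. The abbreviation w.h.p.\ means with probability tending to one. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

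\medskip
\textbf{The waiting customers.}\quad Let $\pi(k)$ be the $k$th customer served and put $S_k^*:=S_{\pi(k)}$. The $k$th service starts at time $b_k$ and ends at time $d_k$, where $d_0=0$ and
\begin{equation}\label{eq:lindley}
b_k=\max\{a_k,d_{k-1}\},\qquad d_k=b_k+S_k^*=\max_{j\le k}\big(a_j+S_j^*+\dots+S_k^*\big).
\end{equation}
Almost surely no arrival coincides with a departure. Let $A(u)$ and $K(u)$ count the arrivals and the service starts in $[0,u]$. Let $\cC(u)$ be the set of customers who have arrived but not entered service by time $u$, and put $L(u):=|\cC(u)|=(Q(u)-1)^+$. With $R(u):=(d_{K(u)}-u)^+$ the residual service time,
\begin{equation}\label{eq:decomp}
W(u)-Q(u)=\sum_{i\in\cC(u)}(S_i-1)+R(u)-\ind_{\{Q(u)>0\}}.
\end{equation}
Let $\mathcal F_k$ be generated by $U$, all arrival times and $S_1^*,\dots,S_k^*$.

\begin{lemma}[Waiting customers are unexplored]\label{lem:iid}
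Under a blind discipline, $(S_k^*)$ is an i.i.d.\ sequence of copies of $S$, independent of $\mathcal F_0$. If $u$ is deterministic, or is one of the $a_i$ or $b_k$, then $K(u)$ is an $(\mathcal F_k)$-stopping time. Given $\mathcal G_u:=\mathcal F_{K(u)}$, the set $\cC(u)$ is known and $(S_i)_{i\in\cC(u)}$ are i.i.d.\ copies of $S$.
\end{lemma}
\begin{proof}
Both $\pi(k+1)$ and $b_{k+1}$ are $\mathcal F_k$-measurable. By induction on $k$, given $\mathcal F_k$ the service times of the customers other than $\pi(1),\dots,\pi(k)$ are i.i.d.\ copies of $S$. Moreover $\{K(u)\le k\}=\{b_{k+1}>u\}$ and $K(b_k)=k$. The claim follows by splitting according to the value of $K(u)$.
\end{proof}

Hence the path of $W$ and, by \eqref{eq:lindley}, the law of $Q$ are the same for all blind disciplines, and \eqref{eq:bet} holds for all of them. Only the joint law of $W$ and $Q$ depends on the discipline. Note also that a predictor $\hat V^n(t)$ is $\mathcal G_{tN^2}$-measurable.

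\medskip
\textbf{The scaling exponents.}\quad The following heuristic is not used in the proofs. The sum in \eqref{eq:decomp} has about $N$ terms, so it is of order $\sqrt N=n^{1/6}$. Under FCFS the set $\cC(u)$ is renewed in time of order $N$. A window of length $N^2$ therefore contains about $N$ nearly independent copies of the error, and their maximum gains a factor $\sqrt{2\log N}=\sqrt{(2/3)\log n}$. Under LCFS the bottom of the queue stays in place for a time of order $N^2$, and no such factor appears. Each tail condition says that the largest of the roughly $N^{p/2}$ jobs within the horizon is negligible on the scale considered.

\medskip
\textbf{Comparison with known results.}\quad Under exponential moments, \cite{CH} approximates the workload and the queue length of general transitory queues by reflected Gaussian processes, with error $O(n^{1/4}\sqrt{\log n})$ in unscaled units. In the critical regime, Theorem \ref{th:fcfs} shows that the two processes differ from each other by the exact order $n^{1/6}\sqrt{\log n}$. Part (iii) is a queueing counterpart of the Bahadur--Kiefer theorems of Kiefer \cite{Kiefer} and of Deheuvels and Mason \cite{DM}.

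The convergence in Theorem \ref{th:lcfs}(ii) has close precedents for random trees. Janson and Marckert \cite{JM} found the condition $o(x^{-4})$ for discrete snakes with displacements independent of the tree, and our truncation follows their idea. Addario-Berry, Donderwinkel, Goldschmidt and Mitchell \cite[Corollary 1.8]{ADGM} obtained a snake limit for the difference between the height process and the \L ukasiewicz path of a conditioned branching tree. That pair is related to the \emph{preemptive} LCFS queue \cite{Limic}. The main new point of Theorem \ref{th:lcfs} is part (i): the snake is extremal among all blind disciplines, including adaptive ones. The ranking is the reverse of that for the variance of the waiting time, which FCFS minimizes \cite{Kingman} and LCFS maximizes (see \cite{EGP}).

\section{Proof of Theorem \ref{th:fcfs}}\label{sec:fcfs}

\subsection{Overview of the proof}

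We first bound the queue at late times, which is needed for $\tau=\infty$. We then separate the large jobs from the rest. The lower bound comes from a sequence of trials, in each of which the predictor fails with conditional probability at least $N^{\eps-1}$. The upper bound is a union bound over a grid.

We use the maximal forms of the inequalities of Bernstein and Bennett (see \cite{Freedman}). Let $M$ be a partial sum process of independent centred variables, or a compensated compound Poisson process. If its jumps are at most $\eta$ in absolute value and its final variance is at most $v$, then
\begin{equation}\label{eq:bern}
\Prob(\sup|M|\ge z)\le2\exp\Big(-\frac{z^2}{2v+\eta z}\Big),\qquad \Prob(\sup|M|\ge z)\le2\Big(\frac{\mathrm ev}{\eta z}\Big)^{z/\eta}.
\end{equation}

\begin{lemma}[Spacing of events]\label{lem:space}
W.h.p., any $m\ge\log^2n$ consecutive terms of $(S_k^*)$ sum to at least $m/2$. Moreover, w.h.p.\ every time interval, of any length $x$, contains at most $2x+\log^2n+1$ arrivals, and the same bound holds for service starts and for departures.
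\end{lemma}
\begin{proof}
Since $S>0$, Chernoff's bound gives $\Prob(S_1+\dots+S_m<m/2)\le\mathrm e^{-cm}$. Since $f\le1$, the gap $a_{j+m}-a_j$ stochastically dominates $n$ times the $m$th order statistic of $n$ uniform variables. Hence $\Prob(a_{j+m}-a_j<m/2)\le\Prob(\mathrm{Bin}(n,\frac m{2n})\ge m)\le\mathrm e^{-cm}$. Take a union bound over $j$ and $m\ge\log^2n$, and use $b_{k+1}-b_k\ge S_k^*$ and $d_k-d_{k-1}\ge S_k^*$.
\end{proof}

\subsection{The queue length at late times}

\begin{lemma}[Tail of the limiting peak]\label{lem:peak}
For $\tau\le\infty$, $\Prob(\|\hat Q\|_\tau\ge x)\le C\mathrm e^{-cx}$.
\end{lemma}
\begin{proof}
For $\tau<\infty$, use $\|\hat Q\|_\tau\le2\kappa\|B\|_\tau$. Under \eqref{eq:D} we have $\beta>0$ and
\[
\hat Q(t)\le\sup_{s\le t}\big(\kappa(B(t)-B(s))-\beta t(t-s)/2\big),\qquad\text{so}\qquad\Prob(\hat Q(t)>x)\le\mathrm e^{-\beta tx/\kappa^2}.
\]
On $[\sqrt j,\sqrt{j+1}]$, the process $\hat Q$ exceeds $\hat Q(\sqrt j)$ by at most the oscillation of $\kappa B$. For $j,x\ge1$, its maximum there therefore exceeds $2x$ with probability at most $C\mathrm e^{-cx\sqrt j}$. Sum over $j$.
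\end{proof}

\begin{lemma}[Decay of the queue length]\label{lem:late}
Assume \eqref{eq:D}. Let $\eps_n\to0$ satisfy $\eps_n\ge N^{-1/4}$ and $n\Prob(S>\eps_nN)\to0$. Then
\[
\lim_{\theta\to\infty}\limsup_{n\to\infty}\Prob\big(\hat Q^n(t)>100\max\{\eps_n,t^{-1/4}\}\text{ for some }t\ge\theta\big)=0.
\]
\end{lemma}
\begin{proof}
Replace the number of customers by an independent Poisson variable of mean $n+N^2$, and truncate all service times at $\eps_nN$. W.h.p.\ the new number is at least $n$ and none of the original $n$ jobs is truncated. The new input then dominates the original one on every interval.

In diffusion scale, the new net input (work arrived minus time elapsed) is $M(t)-\int_0^t\mu(s)\,\mathrm ds$. Here $M$ is a compensated compound Poisson process with jumps at most $\eps_n$ and variance rate at most $2\kappa^2f(t/N)$, and
\[
\mu(s)\ge N\big(1-(1+1/N)f(s/N)\big)\ge c_0\min\{s,N\}-1.
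\]
Define $t_j$ by $\int_0^{t_j}\min\{s,N\}\,\mathrm ds=j$, and put
\[
s_j:=\min\{t_j,N\}=\min\{\sqrt{2j},N\},\qquad x_j:=\max\{\eps_n,s_j^{-1/4}\}=\max\{\eps_n,t_j^{-1/4}\}.
\]
The interval $I_j:=[t_j,t_{j+1}]$ has length at most $1/s_j$. The variance $v_j$ of $M$ over $I_j$ satisfies $v_j\le C/s_j$ and $\sum_jv_j\le CN$. The second bound in \eqref{eq:bern}, with $\eta=x_j$, gives
\[
\Prob\Big(\sup_{t\in I_j}|M(t)-M(t_j)|\ge6x_j\Big)\le C\big(v_js_j^{1/2}\big)^6\le Cv_js_j^{-2}.
\]
The sum of these bounds over $j\ge j_0$ is at most $Cj_0^{-1/2}+C/N$.

Suppose that none of these events occurs. If $j_0$ and $n$ are large, then for $j\ge j_0$ we have $\mu\ge0$ on $I_j$ and $12x_j+1/s_j\le c_0/2$. The original net input is then at most $-c_0/2$ over $I_j$, and at most $12x_j$ over any subinterval of $I_j$. Hence $w_j:=\hat W^n(t_j)$ satisfies $w_{j+1}\le\max\{w_j-c_0/2,12x_j\}$. By induction,
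\[
w_{j+1}\le\max\{w_{j_0}-(j+1-j_0)c_0/2,\ 12x_j\}.
\]
So for $j\ge j_0+2w_{j_0}/c_0$ and $t\in I_{j+1}$ we get $\hat W^n(t)\le24x_j\le48\max\{\eps_n,t^{-1/4}\}$. For fixed $j_0$, the sequence $w_{j_0}$ is tight by \eqref{eq:bet}.

Finally, the law of $Q$ does not depend on the discipline, so we may use FCFS. Then $Q\le2W+\log^2n+1$ at all times w.h.p., by Lemma \ref{lem:space}. Let $n\to\infty$, then $\theta\to\infty$, then $j_0\to\infty$.
\end{proof}

If $\Prob(S>x)=o(x^{-3})$, then $n\Prob(S>\eps N)\to0$ for each $\eps>0$, so the lemma applies with some $\eps_n\to0$. Thus, under \eqref{eq:D},
\begin{equation}\label{eq:third}
\Prob(S>x)=o(x^{-3})\quad\Longrightarrow\quad\hat Q^n\text{ satisfies \eqref{eq:crit}, and }\hat Q^n\dconv\hat Q\text{ in }\mathcal D[0,\infty].
\end{equation}

\subsection{Truncation of the service times}

Let $\Smax$ be the largest service time among the customers who arrive by time $\tau N^2$. Their number is independent of $(S_i)$ and equals $(c_\tau+\oP(1))N^{p/2}$, where $c_\tau=\tau$ for finite $\tau$ and $c_\infty=1$. Therefore, for any $z_n\to\infty$,
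\begin{equation}\label{eq:max}
\Prob(\Smax>z_n)=1-\exp\big(-c_\tau N^{p/2}\,\Prob(S>z_n)\big)+o(1).
\end{equation}
At time $a_i$ the process $W-Q$ jumps by $S_i-1$, so
\begin{equation}\label{eq:jump}
\Smax\le1+2\sup_{u\le\tau N^2}|W(u)-Q(u)|.
\end{equation}
Now define
\[
y:=N^{2/5},\qquad\xi_i:=\min\{S_i,y\}-\E[\min\{S,y\}],\qquad Y(u):=\sum_{i\in\cC(u)}\xi_i.
\]
The $\xi_i$ are centred and bounded by $y$, and their variance is at most $\sigma^2$.

\begin{lemma}[The truncated error]\label{lem:trunc}
Let $\tau\le\infty$ and $\Prob(S>x)=o(x^{-3})$. Under any blind discipline, w.h.p.\ for all $u,u'\le\tau N^2$,
\begin{align}
|W(u)-Q(u)-Y(u)|&\le31\Smax+y,\label{eq:ta}\\
|Y(u)|&\le C\big(\sqrt{L(u)\log n}+y\log n\big),\label{eq:tb}\\
|Y(u)-Y(u')|&\le C\big(\sqrt{|u-u'|\log n}+y\log n\big).\label{eq:tc}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:bet} or \eqref{eq:third}, w.h.p.\ $L\le N^{11/10}$ on $[0,\tau N^2]$. By \eqref{eq:decomp},
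\[
W-Q-Y=R-\ind_{\{Q>0\}}+\sum_{i\in\cC}(S_i-y)^+-L\,\E[(S-y)^+].
\]
The last term is $O(N^{11/10}y^{-2})=O(N^{3/10})$, and $R\le\Smax$. By Lemma \ref{lem:iid}, the probability that $L(a_i)\le N^{11/10}$ and that $\cC(a_i)$ contains $31$ jobs larger than $y$ is at most $(CN^{11/10}y^{-3})^{31}=o(1/n)$. The number of such jobs increases only at arrivals, so w.h.p.\ it never exceeds $30$ on $[0,\tau N^2]$. This proves \eqref{eq:ta}.

The processes $Y$ and $L$ change only at the times $a_i$ and $b_k$. Lemma \ref{lem:iid}, \eqref{eq:bern} and a union bound over these $2n$ times give \eqref{eq:tb}.

For \eqref{eq:tc}, write $Y(u)=\sum_{i\le A(u)}\xi_i-\sum_{k\le K(u)}\xi_{\pi(k)}$. Each of the two sequences of summands is i.i.d. By \eqref{eq:bern} and a union bound, w.h.p.\ every sum of $m$ consecutive terms of either sequence is at most $C(\sqrt{m\log n}+y\log n)$ in absolute value. Lemma \ref{lem:space} bounds the increments of $A$ and $K$.
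\end{proof}

\subsection{A lower bound for moderate deviations}

The next lemma uses a classical blocking argument, as in \cite{deA}. It requires only a finite variance.

\begin{lemma}[Moderate deviations]\label{lem:md}
Fix $q>0$ and $\eps\in(0,1)$, and let $z:=(1-\eps)\sigma\sqrt{2qN\log N}$. For large $n$, all $m\ge qN$ and either sign,
\[
\Prob\Big(\pm\sum_{i\le m}(S_i-1)>z\Big)\ge N^{\eps-1}.
\]
\end{lemma}
\begin{proof}
Choose $h$ so large that a standard normal variable exceeds $h$ with probability greater than $\mathrm e^{-(1+\eps)h^2/2}$. Put $k:=\lceil2(1-\eps)^2h^{-2}\log N\rceil$, so that $z/k\le h\sigma\sqrt{qN/k}$. Split the sum into $k$ blocks, each with at least $\lfloor qN/k\rfloor$ terms. By the central limit theorem, for large $n$ each signed block sum exceeds $z/k$ with probability at least $\mathrm e^{-(1+\eps)h^2/2}$. All of them do so with probability at least $cN^{-(1+\eps)(1-\eps)^2}\ge N^{\eps-1}$.
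\end{proof}

\subsection{Proof of Theorem \ref{th:fcfs}}

\emph{Part (i).} Fix $q,\eps,z$ as in Lemma \ref{lem:md}. Put $V(u):=N\hat V^n(u/N^2)$ and $u_j:=jN\log n$. For each $j$ with $u_j\le\tau N^2$, let
\[
\mathcal A_j:=\{|W(u_j)-V(u_j)|>z\}\cup\{W(u_j)>N\log n\},\qquad\chi_j:=\ind_{\{L(u_j)\ge qN\}}.
\]
We claim that $\mathcal A_j\in\mathcal G_{u_{j+1}}$. If all customers of $\cC(u_j)$ have entered service by time $u_{j+1}$, then $W(u_j)$ is known at that time. If not, then $W(u_j)>N\log n$ because the discipline is FCFS, so $\mathcal A_j$ occurs.

By \eqref{eq:decomp}, $W(u_j)-V(u_j)$ is the sum of $\sum_{i\in\cC(u_j)}(S_i-1)$ and a $\mathcal G_{u_j}$-measurable term. Apply Lemmas \ref{lem:iid} and \ref{lem:md} with the sign of that term. This gives $\Prob(\mathcal A_j\mid\mathcal G_{u_j})\ge N^{\eps-1}\chi_j$. Hence
\[
\prod_{j<k}\ind_{\mathcal A_j^c}\,(1-N^{\eps-1})^{-\chi_j}
\]
is a $(\mathcal G_{u_k})$-supermartingale, and by Markov's inequality
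\[
\Prob\Big(\text{no $\mathcal A_j$ occurs, and }\sum_j\chi_j\ge N^{1-\eps/2}\Big)\le\exp(-N^{\eps/2}).
\]
By \eqref{eq:bet} and the continuity of $\hat Q$, w.h.p.\ $\|\hat W^n\|_\tau\le\log n$ and $\hat Q^n$ oscillates by less than $\eps/2$ on every subinterval of $[0,\tau]$ of length $1/\log n$. If in addition $\|\hat Q^n\|_\tau\ge q+\eps$, then $\sum_j\chi_j\ge N/\log^2n-1$. Consequently
\[
\Prob\Big(\|\hat Q^n\|_\tau\ge q+\eps,\ \ \frac{n^{1/6}}{\sqrt{\log n}}\|\hat W^n-\hat V^n\|_\tau\le(1-\eps)\sigma\sqrt{2q/3}\Big)\to0.
\]
Apply this to the finitely many levels $q=\eps,2\eps,\dots$ below $1/\eps$. Since $\|\hat Q^n\|_\tau$ is tight, letting $\eps\to0$ proves (i).

\emph{Part (ii).} By \eqref{eq:max} and \eqref{eq:taillog}, $\Smax=\oP(\sqrt{N\log n})$. By \eqref{eq:ta} it therefore suffices to bound $Y$. First let $\tau<\infty$ and fix $\eps>0$. For a deterministic $u$, put
\[
z(u):=(1+\eps)\sigma\sqrt{2(L(u)+\eps N)\log N}.
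\]
If $L(u)\le N\log n$ and $n$ is large, then $yz(u)\le2\sigma^2\eps N$. Lemma \ref{lem:iid} and \eqref{eq:bern} give
\[
\Prob\big(L(u)\le N\log n,\ |Y(u)|>z(u)\big)\le2N^{-(1+\eps)^2}.
\]
The interval $[0,\tau N^2]$ contains $O(N\log^2n)$ multiples of $N/\log^2n$. W.h.p.\ $|Y(u)|\le z(u)$ at all of them. Between them, $Y$ varies by $o(\sqrt N)$ according to \eqref{eq:tc}. Letting $\eps\to0$ proves (ii) for finite $\tau$.

For $\tau=\infty$, use this bound on $[0,\theta]$. For $u\ge\theta N^2$, \eqref{eq:tb} gives
\[
|Y(u)|/\sqrt{N\log n}\le C\sup_{t\ge\theta}\hat Q^n(t)^{1/2}+o(1).
\]
By \eqref{eq:third}, this is negligible when $n\to\infty$ and then $\theta\to\infty$.

\emph{Part (iii).} Assume \eqref{eq:taillog}. For finite $\tau$, combine (i) for $\hat V^n=\hat Q^n$ with (ii) and \eqref{eq:bet}. For $\tau=\infty$, apply (i) on $[0,\theta]$ and use \eqref{eq:third}, noting that $\|\hat Q^n\|_\infty-\|\hat Q^n\|_\theta\le\sup_{t\ge\theta}\hat Q^n(t)$.

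Conversely, suppose that $\Prob(S>x_l)\ge\delta x_l^{-p}(\log x_l)^{p/2}$ for some $\delta>0$ and some $x_l\to\infty$. Fix $h\ge1$, and let $n=n_l$ be the largest integer with $z_n:=h\sqrt{N\log n}\le x_l$. Then $z_n\sim x_l$ and $\log x_l\sim\frac16\log n$, so
\[
N^{p/2}\,\Prob(S>z_n)\ge(\delta+o(1))\,6^{-p/2}h^{-p}.
\]
By \eqref{eq:max} and \eqref{eq:jump}, $\limsup_n\Prob(\|\err\|_\tau\ge\frac h3\sqrt{\log n})\ge ch^{-p}$, with $c$ independent of $h$. If the convergence in (iii) held, the portmanteau theorem would give $\Prob\big(\sigma(\frac23\|\hat Q\|_\tau)^{1/2}\ge h/3\big)\ge ch^{-p}$. This contradicts Lemma \ref{lem:peak} for large $h$. \qed

\section{Proof of Theorem \ref{th:lcfs}}\label{sec:lcfs}

\subsection{Overview of the proof}

For every discipline and all $u<u'$,
\begin{equation}\label{eq:overlap}
|\cC(u)\cap\cC(u')|\le\min_{[u,u']}L.
\end{equation}
Under LCFS the waiting customers form a stack and equality holds. The intersection then consists of the $\min_{[u,u']}L$ earliest customers of either set. So LCFS maximizes the overlap between the sums in \eqref{eq:decomp}, and Slepian's inequality \cite{Slepian} suggests that it minimizes their maximum.

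That inequality does not apply directly. The summands are not Gaussian, they drive the process $L$, and the discipline may react to them. We remove the dependence of $L$ by resampling. We then combine Slepian's interpolation with Lindeberg's method, one service at a time. Tightness under LCFS is proved separately by chaining.

\subsection{A comparison inequality for blind disciplines}

Fix $0\le t_1<\dots<t_r<\infty$ and put $u_i:=t_iN^2$. For a process $x$, write $x(\mathbf t):=(x(t_1),\dots,x(t_r))$.

\begin{lemma}[Comparison with the snake]\label{lem:comp}
Let $g:\mathbb R^r\to\mathbb R$ be smooth and bounded, with bounded derivatives of all orders.
\begin{enumerate}
\item[(a)] If $\partial_i\partial_jg\ge0$ for all $i\ne j$, then $\limsup_n\E[g(\err(\mathbf t))]\le\E[g(\sigma Z(\mathbf t))]$ under every blind discipline.
\item[(b)] Under LCFS, $\E[\Phi(\hat Q^n(\mathbf t))g(\err(\mathbf t))]\to\E[\Phi(\hat Q(\mathbf t))g(\sigma Z(\mathbf t))]$ for every bounded Lipschitz function $\Phi$.
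\end{enumerate}
\end{lemma}

\begin{proof}
Define $e_k\in\{0,1\}^r$ by $e_k(i):=\ind_{\{\pi(k)\in\cC(u_i)\}}=\ind_{\{a_{\pi(k)}\le u_i<b_k\}}$. This vector is $\mathcal F_{k-1}$-measurable. Call step $k$ \emph{marked} if $e_k\ne0$. There are at most $\sum_iL(u_i)=\OP(N)$ marked steps. Put
\[
X_k:=N^{-1/2}\sum_{l\le k}(S_l^*-1)e_l.
\]

\emph{Step 1: the residual service time.} Consecutive service starts are at least $S_k^*$ apart. By Lemma \ref{lem:iid} and the finiteness of the renewal function, the expected number of starts in any unit interval is at most a constant. Hence, for deterministic $u$,
\[
\Prob(R(u)>x)=\sum_k\Prob(b_k\le u,\ S_k^*>u-b_k+x)\le C\sum_{j\ge0}\Prob(S>j+x).
\]
So $R(u_i)$ is tight, and \eqref{eq:decomp} gives $\err(\mathbf t)=X_n+\oP(1)$.

\emph{Step 2: resampling.} Take two i.i.d.\ sequences $(S_k')$ and $(S_k'')$ of copies of $S$, independent of each other and of $\mathcal F_0$. Build the queue recursively, with $S_k^*:=S_k''$ if step $k$ is marked and $S_k^*:=S_k'$ otherwise. The choice is made before either variable is seen, so the queue has the correct law. Let $Q'$, $L'$ and $d_k'$ refer to the queue with the same arrivals whose $k$th service lasts $S_k'$.

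The martingale $\sum_{l\le k}(S_l^*-S_l')$ moves only at marked steps. Stopping it after a large multiple of $N$ such steps and applying Doob's inequality shows that its largest absolute value is $\OP(\sqrt N)$. By \eqref{eq:lindley}, $\max_k|d_k-d_k'|=\OP(\sqrt N)$. Lemma \ref{lem:space} then gives
\[
\Delta:=\sup_u|Q(u)-Q'(u)|=\OP(\sqrt N).
\]
Let $\mathcal H_k$ be generated by $\mathcal F_0$, the whole sequence $(S_l')$, and $S_1'',\dots,S_k''$. Then $Q'$ is $\mathcal H_0$-measurable and $e_k$ is $\mathcal H_{k-1}$-measurable. Moreover $X_k-X_{k-1}=N^{-1/2}(S_k''-1)e_k$, with $S_k''$ independent of $\mathcal H_{k-1}$.

\emph{Step 3: the remaining covariance.} For $i\le j$, let $m_{ij}$ and $m_{ij}'$ be the minima of $L$ and $L'$ on $[u_i,u_j]$. Define symmetric matrices $\Sigma_k$, $0\le k\le n$, by
\[
\rho_i(k):=\Big(L'(u_i)-\sum_{l\le k}e_l(i)\Big)^+,\qquad\Sigma_k(i,j):=\min\{m_{ij}',\rho_i(k),\dots,\rho_j(k)\}.
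\]
Then $\Sigma_0=(m_{ij}')$, the entries of $\Sigma_n$ are at most $\Delta$, and $\Sigma_k$ is $\mathcal H_{k-1}$-measurable for $k\ge1$.

Each $\Sigma_k$ is positive semidefinite. Indeed, let $\lambda\ge0$ be the function $L'$ with its value at each $u_i$ lowered to $\rho_i(k)$. Then
\[
\Sigma_k(i,j)=\min_{[u_i,u_j]}\lambda=\int_0^\infty\ind_{\{\lambda>x\text{ on }[u_i,u_j]\}}\,\mathrm dx.
\]
For each $x$ the integrand is a block diagonal matrix, and each block consists only of ones or only of zeros.

Put $D_k:=\Sigma_{k-1}-\Sigma_k-e_ke_k^{\mathrm t}$. The entries of $\Sigma_{k-1}-\Sigma_k$ lie in $\{0,1\}$, so those of $D_k$ lie in $\{-1,0,1\}$. Since $\Sigma_k(i,i)=\rho_i(k)$, the diagonal of $D_k$ is non-positive. At unmarked steps $D_k=0$. We claim that, for $i\le j$,
\begin{equation}\label{eq:bad}
\#\{k:D_k(i,j)=-1\}\le3\Delta.
\end{equation}

Only steps with $e_k(i)=e_k(j)=1$ can contribute, and for these $e_k(l)=1$ whenever $i\le l\le j$. For such a step, let $\ell_k$ be the number of customers of $\cC(u_i)$ who are not among $\pi(1),\dots,\pi(k-1)$. Since $b_k>u_j$, these customers wait throughout $[u_i,u_j]$. Therefore
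\[
1\le\ell_k\le m_{ij},\qquad\rho_i(k-1)\le\ell_k+\Delta,\qquad\rho_l(k-1)\ge\ell_k-\Delta\quad(i\le l\le j).
\]
Suppose that $\Delta<\ell_k\le m_{ij}-2\Delta$. Then $\rho_i,\dots,\rho_j$ all drop by one at step $k$, and $\rho_i(k-1)\le m_{ij}'$. So $\Sigma_k(i,j)=\Sigma_{k-1}(i,j)-1$, that is, $D_k(i,j)=0$. Different steps of this kind have different values of $\ell_k$, which proves \eqref{eq:bad}.

Under LCFS, equality in \eqref{eq:overlap} gives $\sum_kD_k(i,j)=m_{ij}'-\Sigma_n(i,j)-m_{ij}\le\Delta$. Together with \eqref{eq:bad}, this shows that $D_k(i,j)=1$ for at most $4\Delta$ steps.

In case (a), call step $k$ \emph{bad} if $D_k$ has a negative entry. In case (b), call it bad if $D_k\ne0$. In both cases there are at most $7r^2\Delta=\oP(N)$ bad steps.

\emph{Step 4: interpolation.} Let $G(x,\Sigma):=\E[g(x+\sigma N^{-1/2}\zeta)]$, where $\zeta$ is centred Gaussian with covariance $\Sigma$. The derivatives of $G$ in $x$ are bounded uniformly in $\Sigma$ and $n$. By Taylor's formula, uniformly in $x$, $\Sigma$ and $e\in\{0,1\}^r$,
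\[
\E\big[G(x+N^{-1/2}(S-1)e,\Sigma)\big]=G(x,\Sigma)+\frac{\sigma^2}{2N}\sum_{i,j}e(i)e(j)\,\partial_i\partial_jG(x,\Sigma)+o(1/N).
\]
Here the remainder is at most $CN^{-1}\E[(S-1)^2\min\{1,|S-1|N^{-1/2}\}]$. Differentiating along the segment from $\Sigma_k$ to $\Sigma_{k-1}$ gives
\[
G(x,\Sigma_{k-1})=G(x,\Sigma_k)+\frac{\sigma^2}{2N}\sum_{i,j}(\Sigma_{k-1}-\Sigma_k)(i,j)\,\partial_i\partial_jG(x,\Sigma_k)+O(N^{-2}).
\]
Thus $G_k:=G(X_k,\Sigma_k)$ satisfies
\begin{equation}\label{eq:step}
\E[G_k\mid\mathcal H_{k-1}]-G_{k-1}=-\frac{\sigma^2}{2N}\sum_{i,j}D_k(i,j)\,\partial_i\partial_jG(X_{k-1},\Sigma_k)+o(1/N)\ind_{\{e_k\ne0\}},
\end{equation}
with a deterministic bound on the $o(1/N)$ term. At a bad step, the first term on the right is $O(1/N)$. At any other step it vanishes in case (b). In case (a) it is non-positive, because $D_k$ then has zero diagonal and non-negative entries, and $\partial_i\partial_jG\ge0$ for $i\ne j$.

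Let $k_*$ be the largest $k\le n$ such that the first $k$ steps include at most $N/\eps$ marked steps and at most $\eps N$ bad steps. Then $\{k_*\ge k\}\in\mathcal H_{k-1}$ and $\lim_{\eps\to0}\limsup_n\Prob(k_*<n)=0$. Summing \eqref{eq:step} gives
\[
\E[G_{k_*}\mid\mathcal H_0]-G_0\le C\eps+o(1).
\]
In case (b) the same bound holds for the absolute value.

Since $\Sigma_n/N\to0$ in probability, Step 1 gives $G_n=g(\err(\mathbf t))+\oP(1)$. The variable $G_0$ is a bounded continuous function of $(m_{ij}'/N)$. By \eqref{eq:bet} applied to $Q'$, the $\mathcal H_0$-measurable pair $\big((Q'(u_i)/N)_i,\,G_0\big)$ converges in distribution to $\big(\hat Q(\mathbf t),\,\E[g(\sigma Z(\mathbf t))\mid\hat Q]\big)$. Finally, $Q'(u_i)/N=\hat Q^n(t_i)+\oP(1)$. Letting $n\to\infty$ and then $\eps\to0$ proves both claims.
\end{proof}

\subsection{Tightness under LCFS}

Put $\hat Y^n(t):=Y(tN^2)/\sqrt N$. A \emph{cell of level $j$} is an interval $[l2^{-j},(l+1)2^{-j}]$ with $l\ge0$ an integer. Given an integer $j_0\ge1$, set $j_m:=j_0+\lceil10\log_2(m+1)\rceil$.

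\begin{lemma}[Modulus of continuity]\label{lem:chain}
Let $\tau$ be an integer or infinite, and let $\Prob(S>x)=o(x^{-p})$. Under LCFS, the following holds with probability at least $1-C2^{-j_0/5}-o(1)$. For all integers $0\le m<\min\{\tau,N^{1/10}\}$, the oscillation of $\hat Y^n$ on every cell of level $j_m$ in $[m,m+1]$ is at most $C2^{-j_0/40}+o(1)$. The constants do not depend on $j_0$.
\end{lemma}
\begin{proof}
Define $J$ by $N^{6/5}\le2^J<2N^{6/5}$. For large $n$ we have $j_m\le J$ for all $m$ in the stated range. We consider the cells of levels $j_m\le j\le J$ in $[m,m+1]$. We first show that, outside an event of probability $C2^{-j_0/5}+o(1)$,
\begin{equation}\label{eq:osc}
\text{the oscillation of $t\mapsto L(tN^2)$ on each such cell is at most $C_1N2^{-j/10}$.}
\end{equation}
By Theorem \ref{th:fcfs}(ii), w.h.p.\ $|W-L|\le N^{3/5}\le N2^{-J/10}$ on $[0,\tau N^2]$. The oscillation of $W$ is at most that of the net input, so it suffices to bound the latter.

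Each customer arrives before time $(N^{1/10}+1)N^2$ with probability $o(1)$. The total variation distance between $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$. So, at a cost $o(1)$ in probability, we may take the arrivals in this window to be Poisson with rate $f(u/n)$. The net input is then a compensated compound Poisson process plus a drift.

By \eqref{eq:ht}, $|f(t)-1|\le Ct$. Hence the drift contributes at most $C(m+1)N2^{-j}\le CN2^{-j/10}$ on a cell. Since $\E[S^3]<\infty$ and $N^22^{-j}\ge1$, the inequalities of Doob and Rosenthal bound the third moment of the oscillation of the martingale part by $C(N^22^{-j})^{3/2}$. This oscillation therefore exceeds $N2^{-j/10}$ with probability at most $C2^{-6j/5}$. Now \eqref{eq:osc} follows from
\begin{equation}\label{eq:sum}
\sum_{m\ge0}\sum_{j\ge j_m}2^j\,2^{-6j/5}\le C2^{-j_0/5}.
\end{equation}

We return to the original model. For deterministic $u$, let $Y_j(u)$ be the largest absolute value of the sum of $\xi_i$ over the $l$ latest customers of $\cC(u)$, where $l\le C_1N2^{-j/10}$. Put $z_j:=\sqrt N2^{-j/40}$. For $j\le J$ we have $z_j/y=N^{1/10}2^{-j/40}\ge c2^{j/20}$. Lemma \ref{lem:iid} and \eqref{eq:bern} give
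\[
\Prob(Y_j(u)>z_j)\le2\exp(-c2^{j/20})\le C2^{-6j/5}.
\]
By \eqref{eq:sum}, outside a further event of probability $C2^{-j_0/5}$ we have $Y_j(tN^2)\le z_j$ at both endpoints $t$ of every cell considered.

Let $[s,t]$ be such a cell, of level $j$. By the stack structure and \eqref{eq:osc}, the sets $\cC(sN^2)$ and $\cC(tN^2)$ become equal when at most $C_1N2^{-j/10}$ latest customers are removed from each. Hence $|\hat Y^n(t)-\hat Y^n(s)|\le2\cdot2^{-j/40}$. On the cells of level $J$, the oscillation of $\hat Y^n$ is uniformly $o(1)$ by \eqref{eq:tc}. Summing the increments along dyadic expansions completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:lcfs}}

\emph{Part (i).} Let $\psi$ be smooth and non-increasing, with $\ind_{(-\infty,x]}\le\psi\le\ind_{(-\infty,x+\delta]}$. The function $g(z):=\prod_i\psi(\pm z_i)$ has non-negative mixed second derivatives. For $t_1,\dots,t_r\le\tau$, Lemma \ref{lem:comp}(a) and the symmetry of $Z$ give
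\[
\limsup_{n\to\infty}\Prob\Big(\sup_{t\le\tau}\pm\err(t)\le x\Big)\le\Prob\Big(\sigma\max_iZ(t_i)\le x+\delta\Big).
\]
Let $\delta\to0$, and let $\{t_i\}$ increase to a dense subset of $[0,\tau)$.

\emph{Part (ii).} Assume that $\Prob(S>x)=o(x^{-p})$. By \eqref{eq:max}, $\Smax=\oP(\sqrt N)$, so \eqref{eq:ta} gives $\|\err-\hat Y^n\|_\tau=\oP(1)$. Lemma \ref{lem:chain}, with a finite $\tau$ rounded up to an integer, shows that $\err$ is tight on bounded intervals, with continuous limit points. Lemma \ref{lem:comp}(b) identifies the finite-dimensional limits of $(\hat Q^n,\err)$. This proves convergence on bounded intervals.

For $\tau=\infty$, by \eqref{eq:third} it remains to verify \eqref{eq:crit} for $\hat Y^n$. Lemma \ref{lem:late} applies with $\eps_n=N^{-1/4}$. So, up to an event of arbitrarily small probability, we may assume for a large integer $\theta$ that
\[
L(tN^2)\le100N\max\{N^{-1/4},t^{-1/4}\}\qquad\text{for all }t\ge\theta.
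\]
Then \eqref{eq:tb} gives $\sup_{t\ge N^{1/10}}|\hat Y^n(t)|=o(1)$.

Next let $\theta\le m<N^{1/10}$. The cells of level $j_m$ in $[m,m+1]$ have at most $C2^{j_0}m^{10}$ endpoints. At each endpoint $t$, Lemma \ref{lem:iid} and \eqref{eq:bern} give
\[
\Prob\big(L(tN^2)\le100Nm^{-1/4},\ |\hat Y^n(t)|>m^{-1/16}\big)\le2\exp(-cm^{1/8}).
\]
For fixed $j_0$, the sum of these bounds over all endpoints and all $m\ge\theta$ tends to zero as $\theta\to\infty$. Lemma \ref{lem:chain} controls $\hat Y^n$ between the endpoints. Letting $n\to\infty$, then $\theta\to\infty$, then $j_0\to\infty$ gives \eqref{eq:crit}.

Conversely, convergence to a continuous limit forces the largest jump of $\err$ to vanish in probability. The jump at the $i$th arrival is $(S_i-1)/\sqrt N$, so $\Smax=\oP(\sqrt N)$. By \eqref{eq:max}, $N^{p/2}\Prob(S>\sqrt N)\to0$. By monotonicity, $\Prob(S>x)=o(x^{-p})$. \qed

\section{Little's Law over the whole lifetime}\label{sec:life}

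We now use the lemmas of Section \ref{sec:fcfs} with $\tau=\infty$.

\begin{proof}[Proof of Theorem \ref{th:life}]
The implication (a)$\Rightarrow$(b) is \eqref{eq:third}, and (b)$\Rightarrow$(c) follows from the continuous mapping theorem. Under (a), \eqref{eq:max} gives $\Smax=\oP(N)$. Then \eqref{eq:ta}, \eqref{eq:tb} and (c) give (d). Under (d), \eqref{eq:jump} and \eqref{eq:max} give $N^3\Prob(S>N)\to0$, which implies (a).

It remains to prove (c)$\Rightarrow$(a). Suppose that $\Prob(S>x_l)\ge\delta x_l^{-3}$ for some $\delta>0$ and some $x_l\to\infty$. Choose $\gamma\in(0,1)$ with $f\ge3/4$ on $[0,4\gamma]$. Fix $h\ge1$ and take $n=\lfloor(x_l/h)^3\rfloor$. For large $l$, with probability at least $ch^{-3}$ there is a $k\le\gamma n$ with $S_k^*>hN$. Here $c$ does not depend on $h$.

By \eqref{eq:lindley} and the law of large numbers, w.h.p.
\[
d_{\lfloor\gamma n\rfloor}\le a_{\lfloor\gamma n\rfloor}+\sum_{k\le\gamma n}S_k^*\le4\gamma n.
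\]
By Chernoff's bound, w.h.p.\ every interval $(ihN/2,(i+1)hN/2]\subset[0,4\gamma n]$ with $i$ an integer contains at least $hN/4$ arrivals. The long service covers one of these intervals, and no customer leaves during it. Hence
\[
\limsup_{n\to\infty}\Prob(\|\hat Q^n\|_\infty\ge h/4)\ge ch^{-3}.
\]
Under (c) this gives $\Prob(\|\hat Q\|_\infty\ge h/4)\ge ch^{-3}$, which contradicts Lemma \ref{lem:peak} for large $h$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The sample path Little's Law of \cite{Bet} has a precise limit of accuracy. For sufficiently light tails, its uniform error on the diffusion scale is of order $n^{-1/6}\sqrt{\log n}$ under FCFS, and no predictor improves even the constant. LCFS lowers the order to $n^{-1/6}$, and no blind discipline has asymptotically smaller one-sided errors. The exact conditions on $\Prob(S>x)$ are collected below. The last column assumes \eqref{eq:D}.
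\begin{center}
\begin{tabular}{lcc}
\hline
&Bounded horizon&Whole lifetime\\
\hline
Heavy-traffic limit and Little's Law&none beyond \eqref{eq:ht}, by \cite{Bet}&$o(x^{-3})$\\
Sharp constant under FCFS&$o(x^{-4}\log^2x)$&$o(x^{-6}\log^3x)$\\
Snake limit under LCFS&$o(x^{-4})$&$o(x^{-6})$\\
\hline
\end{tabular}
\end{center}
Two questions remain open. For the two-sided error $\|\err\|_\tau$, Theorem \ref{th:lcfs} shows that LCFS has the optimal order, but not that it has the optimal limit law. Also, our proofs do not cover preemptive disciplines, for which Lemma \ref{lem:iid} fails in general.

\end{document}
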